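\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsfonts, amssymb, amsmath, amsthm, mathtools}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\UI}{\operatorname{UI}}
\newcommand{\indep}{\perp\!\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Markov-Based Unique Information of Gaussian Vectors\\Without Gaussian Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

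\begin{document}
\maketitle

\begin{abstract}
Gurushankar, Venkatesh and Grover define the information about $M$ that is unique to $X$, relative to $Y$, as the largest $I(T;X)$ over variables $T$ drawn from $M$ and independent of $Y$. For jointly Gaussian $M,X,Y$, they solved this problem with $T$ restricted to be jointly Gaussian too. We remove the restriction. For all dimensions and all covariances, the unique information equals $J-\half\log(1+\Gamma)$ to within $5$ nats, where $J$ is an explicit log-determinant and $\Gamma$ is an explicit trace. The Gaussian solution is exactly optimal if and only if a product of two covariance matrices vanishes, and otherwise its loss can be arbitrarily large. It also follows that the conjectured independent sums property fails. The main new step is a converse that is uniform in the dimension and the covariance.
\end{abstract}

\section{Introduction}

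Suppose that data $M$ must be turned into a representation $T$ that is informative about a target $X$ and independent of a protected attribute $Y$. When the three variables are jointly Gaussian, there is an obvious candidate: project $M$ onto the directions uncorrelated with $Y$. How much can be gained by processing $M$ in some other way?

Gurushankar, Venkatesh and Grover~\cite{gvg} proposed the optimal value of this problem as a measure of unique information, in the sense of partial information decomposition~\cite{wb,broja}. Their main theorem shows that the projection is best among jointly Gaussian $T$, and gives its value in closed form. They left open whether it is best among all $T$, and they conjectured that the measure is additive over independent triples. Gaussian solutions are optimal in some neighbouring problems, such as the information bottleneck~\cite{chechik} and the decomposition of~\cite{broja} (see~\cite{sheelo,kolchinsky}). Here the answer is different.

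Our contributions are as follows.
\begin{enumerate}
\item We determine the unrestricted unique information of every jointly Gaussian triple in closed form, up to an absolute constant (Theorems~\ref{thm:main} and~\ref{thm:swap}). The constant depends neither on the dimensions nor on the covariances.
\item We find exactly when the formula of~\cite{gvg} is the unrestricted optimum (Proposition~\ref{prop:opt}). Its error is unbounded already for two-dimensional $M$ and scalar $X,Y$.
\item We disprove both independent sums conjectures of~\cite{gvg}, within the Gaussian family (Proposition~\ref{prop:sums}).
\end{enumerate}

The same optimization is studied as perfect privacy or perfect obfuscation~\cite{rg,razeghi}. Rassouli and G\"und\"uz~\cite{rg} showed that nothing can be released from a Gaussian scalar correlated with the private variable; Lemma~\ref{lem:feasible} is the vector form of their argument. Lower bounds for fair representations based on the strong functional representation lemma~\cite{leg} appear in~\cite{zamani}.

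We regard the part of $M$ that is correlated with $Y$ as interference known to a transmitter, and $T$ as a Shannon strategy~\cite{shannon}. Our lower bound combines Costa's auxiliary variable~\cite{costa} with the Poisson functional representation, following Li and El Gamal's treatment of channels with state~\cite{leg}. Its form is that of Li's variance bound for channel simulation~\cite[Cor.~9]{li}, with a smaller variance (Remark~\ref{rem:li}). Logarithmic converses are known for memoryless channel simulation~\cite{sw,fsw}. They concern the description of a prescribed auxiliary variable, and so do not bound $I(T;X)$ for an arbitrary $T$. Our converse instead uses anti-concentration for a semiconvex function of a Gaussian vector. The idea that semiconvexity improves on Markov's inequality comes from Eldan and Lee~\cite{el} and Lehec~\cite{lehec}; we need a different inequality, which we prove directly.

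Section~II gives the definitions and Section~III the main results. Section~IV treats Gaussian optimality and independent sums, and Section~V discusses what remains open. Supporting lemmas are in the Appendix.

\section{Notation and Definitions}

\subsection{Notation}
Logarithms are natural and Gaussian vectors are centered unless a mean is shown. We write $\Sigma_X$, $\Sigma_{XM}$ and $\Sigma_{X|M}$ for covariance, cross-covariance and conditional covariance. The Euclidean norm is $|\cdot|$, the pseudoinverse of $A$ is $A^\dagger$, and $a_\pm=\max\{\pm a,0\}$. Differential entropy is $h$ and relative entropy is $D$. A function $f$ is \emph{semiconvex} if $f+c|\cdot|^2$ is convex for some $c$.

\subsection{Definitions of Unique Information}

\begin{definition}[\cite{gvg}]
Call $T$ \emph{feasible} if $T-M-(X,Y)$ is a Markov chain and $T\indep Y$. The TMXY-unique information is
\[
\UI(M:X\backslash Y)=\sup_{T\text{ feasible}} I(T;X).
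\]
The MYXT-unique information is $\widehat{\UI}(M:X\backslash Y)=\UI(X:M\backslash Y)$. A superscript $(\calN)$ indicates that $(T,M,X,Y)$ is required to be jointly Gaussian.
\end{definition}

We omit the arguments when they are clear. Let $M,X,Y$ be jointly Gaussian and prewhitened, so that each has identity covariance. Let the columns of $O_\perp$ and $O_\parallel$ be orthonormal bases of $\Ker(\Sigma_{YM})$ and of its orthogonal complement. Put
\begin{equation}\label{eq:PQ}
V=O_\perp^\top M,\qquad S=O_\parallel^\top M,\qquad P=\Sigma_{XV}\Sigma_{VX},\qquad Q=\Sigma_{XS}\Sigma_{SX}.
\end{equation}
Then $V\indep S$ and $I-P-Q=\Sigma_{X|M}\succeq0$. In this notation the main theorem of~\cite{gvg} is
\begin{equation}\label{eq:old}
\UI^{(\calN)}=I(V;X)=-\half\log\det(I-P).
\end{equation}

\begin{definition}\label{def:JG}
With $P,Q$ as in~\eqref{eq:PQ}, let
\[
J=-\half\log\det\bigl(I-P(I-Q)^\dagger\bigr)\in[0,\infty],\qquad
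\Gamma=\tr\bigl(PQ(I-Q)^\dagger\bigr)\in[0,\infty).
\]
\end{definition}

\begin{remark}\label{rem:JG}
If $\Sigma_{X|M}\succ0$, Gaussian conditioning gives
\begin{equation}\label{eq:meaning}
J=I(V;X|S),\qquad \Gamma=\tr\bigl(P(I-Q)^{-1}\bigr)-\tr P=\E\bigl|\E[V|X,S]-\E[V|X]\bigr|^2 .
\end{equation}
So $\Gamma$ is the amount by which $S$ lowers the mean squared error of estimating $V$ from $X$. In every case $0\preceq P\preceq I-Q$, so $P$ vanishes on $\Ker(I-Q)$. Diagonalizing $Q$ then shows that $\Gamma=0$ if and only if $PQ=0$, and that in this case $P(I-Q)^\dagger=P$ and $J=\UI^{(\calN)}$.
\end{remark}

\section{Results}

\begin{theorem}\label{thm:main}
For all prewhitened jointly Gaussian $M,X,Y$, we have $\UI(M:X\backslash Y)\le J$ and
\[
J-\half\log(1+\Gamma)-1.1\ \le\ \UI(M:X\backslash Y)\ \le\ J-\half\log(1+\Gamma)+5 .
\]
\end{theorem}

\begin{proof}
Assume $\Sigma_{X|M}\succ0$ until the last paragraph of the proof. By Lemma~\ref{lem:feasible}, the constraint $T\indep Y$ is equivalent to $T\indep S$. Every feasible $T$ therefore satisfies
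\begin{equation}\label{eq:chain}
I(T;X)+I(T;S|X)=I(T;X|S)\le I(V;X|S)=J .
\end{equation}
This gives $\UI\le J$. If $\Gamma=0$, then $T=V$ attains $J$, so let $\Gamma>0$.

By Lemma~\ref{lem:normal}, after invertible linear changes of $X$ and of $S$ we have
\[
X=AV+BS+N,
\]
where $V,N$ are standard Gaussian, $S\sim\calN(0,\Pi^{-1})$, the three are independent, and the matrices
\[
K=I+AA^\top,\qquad G=B^\top K^{-1},\qquad \Xi=GG^\top,\qquad \Lambda=G(K-I)G^\top
\]
satisfy
\begin{equation}\label{eq:normal}
GB=\Xi+\Lambda=I-\Pi,\qquad \tr\Lambda=\Gamma,\qquad Z:=S-GX\sim\calN(0,I),\quad Z\indep X .
\end{equation}
In particular $0\preceq\Xi,\Lambda,\Pi\preceq I$. For feasible $T$, the Markov condition makes $N$ independent of $(T,V,S)$.

\medskip
\noindent\textbf{Lower bound.}
Put $C=A^\top G^\top$ and $U=V+CS$. The vector $U-A^\top K^{-1}X=V-\E[V|X,S]$ is independent of $(X,S)$. Hence $U-X-S$ is a Markov chain, and
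\begin{equation}\label{eq:costa}
I(U;X)-I(U;S)=I(U;X|S)=J .
\end{equation}
Write $\imath_S(u;s)=\log\frac{p(u|s)}{p(u)}$ and $\imath_X(u;x)=\log\frac{p(u|x)}{p(u)}$. Given $(U,X)$, the vector $S$ is $\calN(GX,I)$, and $\nabla_s\imath_S(U;S)=C^\top V$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\E\Var[\imath_S(U;S)\mid U,X]\le\E|C^\top V|^2=\Gamma .
\end{equation}

Let $T=\{(U_i,\tau_i)\}_i$ be a Poisson process with intensity $P_U\otimes\mathrm{Leb}_{(0,\infty)}$, independent of $S$. Let $i^*$ minimize $\tau_ie^{-\imath_S(U_i;S)}$, and let $\Theta$ be the minimum value. Given $S=s$, the points $(U_i,\tau_ie^{-\imath_S(U_i;s)})$ form a Poisson process with intensity $P_{U|S=s}\otimes\mathrm{Leb}_{(0,\infty)}$, by the mapping theorem~\cite{lp}. So $(U_{i^*},S)$ has the law of $(U,S)$, and $\Theta$ is a unit exponential independent of this pair. Set $U=U_{i^*}$ and $V=U-CS$, and draw $(X,Y)$ from its conditional law given $(V,S)$ using fresh randomness. Then $(M,X,Y)$ has the prescribed law and $T$ is feasible.

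We have $\log\tau_{i^*}=\imath_S(U;S)+\log\Theta$. Here $\log\Theta$ is independent of $(U,S,X)$, with mean $-\gamma$ and variance $\pi^2/6$, where $\gamma$ is Euler's constant. Let $k(\cdot|u,x)$ be the Gaussian density with mean $\E[\log\tau_{i^*}|U=u,X=x]$ and variance $\Gamma+\pi^2/6$, and put
\[
\Omega(T,x)=\sum_i e^{\imath_X(U_i;x)}\,\frac{k(\log\tau_i\,|\,U_i,x)}{\tau_i}.
\]
Campbell's formula~\cite{lp} gives $\E\,\Omega(T,x)=1$ for each fixed $x$. Apply the Donsker--Varadhan inequality, keep only the term $i^*$, and use~\eqref{eq:costa} and~\eqref{eq:var}:
\begin{align*}
I(T;X)\ge\E\log\Omega(T,X)&\ge I(U;X)-I(U;S)+\gamma+\E\log k(\log\tau_{i^*}|U,X)\\
&\ge J+\gamma-\half\log\bigl(2\pi e(\Gamma+\pi^2/6)\bigr).
\end{align*}
The lower bound follows because $\half\log(\pi^3e/3)-\gamma<1.1$.

\medskip
\noindent\textbf{Upper bound.}
Functions of a feasible $T$ are feasible, and $I(T;X)$ is a supremum over finite quantizations of $T$. So let $T$ be feasible with finitely many values $t$, of probabilities $p_t>0$. By~\eqref{eq:chain} there is nothing to prove unless
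\begin{equation}\label{eq:regime}
\Gamma\ge10^4\qquad\text{and}\qquad 2I(T;S|X)\le\log(1+\Gamma),
\end{equation}
which we now assume. Let $f_t(x)=\log\frac{p(x|t)}{p(x)}$ and $\epsilon=\sqrt\Gamma/(\Gamma+1)$. Lemma~\ref{lem:smooth} provides smooth functions $F_t$, bounded above and with gradients of at most linear growth, such that
\begin{equation}\label{eq:F}
I(T;X)\le\E F_T(X)+0.54,\qquad F_t+\tfrac{\epsilon^2}{2}|G\nabla F_t|^2\le f_t .
\end{equation}
In particular, $\sum_tp_te^{F_t(x)}\le1$ for every $x$. Whenever a fixed index $t$ appears inside an expectation below, $(S,X)$ has its unconditional Gaussian law.

\smallskip
\emph{Step 1: passing to a function of $S$.} Define
\begin{gather*}
\bar F_t(w)=\E F_t(w+N),\qquad
\phi(r)=D\bigl(\calN(r,I)\,\|\,\calN(0,K)\bigr)=\half r^\top K^{-1}r+\phi(0),\\
\eta(q)=\tfrac{\sqrt\Gamma}{2}\bigl(1-|q|^2/\Gamma\bigr)_+^3,
\end{gather*}
and
\begin{equation}\label{eq:Psi}
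\Psi_t(s)=\max_r\bigl\{\bar F_t(Bs+r)-\phi(r)-\eta(Gr)\bigr\}.
\end{equation}
The penalty $\eta$ will make $\Psi_t$ small wherever its gradient is small. The maximum exists, and $\Psi_t$ is bounded above, because $\bar F_t$ is bounded above and $\phi$ is coercive. After substituting $r=w-Bs$, we see that $\Psi_t$ is a supremum over $w$ of functions of $s$ with uniformly bounded Hessians. Hence $\Psi_t$ is semiconvex.

Now take $r=AV$ in~\eqref{eq:Psi}. We have $\E\phi(AV)=I(V;X|S)=J$. Since $GAV\sim\calN(0,\Lambda)$ and $\tr\Lambda^2\le\Gamma$,
\[
\E\eta(GAV)\le\frac{\sqrt\Gamma}{2}\cdot\frac{\Var|GAV|^2}{\Gamma^2}=\frac{\tr\Lambda^2}{\Gamma^{3/2}}\le0.01 .
\]
As $\E F_T(X)=\E\bar F_T(BS+AV)$, we obtain from~\eqref{eq:F}
\begin{equation}\label{eq:reduce}
I(T;X)\le J+\E\Psi_T(S)+0.55 .
\end{equation}

Let $r$ be any maximizer in~\eqref{eq:Psi}. For a function $\chi(s,x)$ of at most quadratic growth, write $\bar\chi=\E\chi(s,Bs+r+N)$. The Donsker--Varadhan inequality for $\calN(Bs+r,I)$ against $P_{X|S=s}=\calN(Bs,K)$ reads
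\begin{equation}\label{eq:gibbs}
\exp\bigl(\Psi_t(s)+\eta(Gr)+\bar\chi\bigr)\le\E\bigl[e^{F_t(X)+\chi(S,X)}\bigm|S=s\bigr].
\end{equation}
With $\chi=0$, this gives $\sum_tp_te^{\Psi_t(s)}\le1$ for every $s$. Markov's inequality would then give $\Prob(\Psi_T(S)>\lambda)\le e^{-\lambda}$. The remaining steps improve this by a factor of order $\sqrt\Gamma$.

\smallskip
\emph{Step 2: a differential inequality.} By Alexandrov's theorem~\cite[Sec.~6.4]{eg}, $\Psi_t$ has a second-order Taylor expansion at almost every $s$. At such points put
\[
\calR_t(s)=\Delta\Psi_t(s)+|\nabla\Psi_t(s)|^2-\ip{\Pi s}{\nabla\Psi_t(s)} .
\]
Fix such an $s$ and a maximizer $r$. Let $w=Bs+r$, $q=Gr$ and $\xi=\nabla\eta(q)$. With $u=|q|^2/\Gamma$, we have $\xi=-3\Gamma^{-1/2}(1-u)_+^2\,q$ and $\nabla^2\eta(q)\preceq12\Gamma^{-3/2}(1-u)_+\,qq^\top$. Therefore
\begin{equation}\label{eq:eta}
|\xi|\le1,\qquad |q|\,|\xi|\le\half\sqrt\Gamma,\qquad \tr\bigl(\Lambda\nabla^2\eta(q)\Lambda\bigr)\le3/\sqrt\Gamma .
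\end{equation}
The first-order conditions are
\begin{equation}\label{eq:first}
\nabla\bar F_t(w)=K^{-1}r+G^\top\xi,\qquad \nabla\Psi_t(s)=B^\top\nabla\bar F_t(w)=q+(\Xi+\Lambda)\xi .
\end{equation}
At the point $s+\delta$, use the competitor $r-(K-I)G^\top\delta$ in~\eqref{eq:Psi}. Since $B=KG^\top$,
\[
\Psi_t(s+\delta)\ge\bar F_t(w+G^\top\delta)-\phi\bigl(r-(K-I)G^\top\delta\bigr)-\eta(q-\Lambda\delta),
\]
with equality at $\delta=0$. Put $L=G(I-K^{-1})$, so that $G(K-I)^2K^{-1}G^\top=\Lambda-LG^\top$. Comparing Hessians at $\delta=0$ and taking traces gives
\begin{equation}\label{eq:lap}
\Delta\Psi_t(s)\ge\tr\bigl(G\nabla^2\bar F_t(w)G^\top+LG^\top\bigr)-\Gamma-3/\sqrt\Gamma .
\end{equation}

We rewrite this trace using the two statistics
\[
\chi_1(s,x)=\ip{s-Gx}{G\nabla F_t(x)},\qquad \chi_2(s,x)=\ip{s-Gx}{L(x-Bs)}+\Gamma .
\]
Let $H=G\nabla F_t(w+N)+L(r+N)$. By~\eqref{eq:first}, $\E H=q+\Xi\xi$. Gaussian integration by parts shows that $\E\ip{GN}{H}$ is the trace in~\eqref{eq:lap}. By~\eqref{eq:normal}, $s-G(w+N)=\Pi s-q-GN$. Thus
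\[
\bar\chi_1+\bar\chi_2=\ip{\Pi s-q}{q+\Xi\xi}-\tr\bigl(G\nabla^2\bar F_t(w)G^\top+LG^\top\bigr)+\Gamma .
\]
Substitute this into~\eqref{eq:lap} and use~\eqref{eq:first}. The terms $|q|^2$, $\ip{\Pi s}{q}$ and $\ip{\Pi s}{\Xi\xi}$ cancel from $\calR_t$, leaving
\begin{align}
\calR_t(s)&\ge-\bar\chi_1-\bar\chi_2-\ip{\Pi s}{\Lambda\xi}+\ip{q}{(\Xi+2\Lambda)\xi}+|(\Xi+\Lambda)\xi|^2-3/\sqrt\Gamma\notag\\
&\ge-\bar\chi_1-\bar\chi_2-|\Lambda\Pi s|-\sqrt\Gamma-3/\sqrt\Gamma,\label{eq:R}
\end{align}
where the second line uses~\eqref{eq:eta}.

\smallskip
\emph{Step 3: averaging.} We claim that
\begin{equation}\label{eq:avg}
\sum_tp_t\,\E\bigl[e^{\Psi_t(S)}\calR_t(S)_-\bigr]\le4.1\sqrt\Gamma .
\end{equation}
For $a>0$ we have $z_+\le e^{az}/(ae)$ for all real $z$. So~\eqref{eq:gibbs}, applied to $a\chi$, gives
\begin{equation}\label{eq:pos}
e^{\Psi_t(s)}\,(\bar\chi)_+\le\frac1{ae}\,\E\bigl[e^{F_t(X)+a\chi(S,X)}\bigm|S=s\bigr].
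\end{equation}
The right side does not involve $r$, so no measurable choice of maximizers is needed. We bound the contributions of the terms in~\eqref{eq:R} in turn.

For $\chi_1$, take $a=\epsilon$. Since $Z$ is standard Gaussian and independent of $X$, \eqref{eq:F} gives
\[
\E e^{F_t(X)+\epsilon\ip{Z}{G\nabla F_t(X)}}=\E e^{F_t(X)+\epsilon^2|G\nabla F_t(X)|^2/2}\le\E e^{f_t(X)}=1 .
\]
The contribution of $\chi_1$ is thus at most $1/(\epsilon e)\le0.37\sqrt\Gamma$.

For $\chi_2$, put $Z'=L(X-BS)$. Its covariance is $LKL^\top=\Lambda-LG^\top\preceq\Lambda$. Since $Z=\Pi S-G(X-BS)$, we also have $\E[Z'Z^\top]=-LKG^\top=-\Lambda$. Hence $\chi_2(S,X)=\ip{Z}{Z'}+\Gamma$ has mean zero and variance $\tr\Sigma_{Z'}+\tr\Lambda^2\le2\Gamma$. It can therefore be written as $\sum_j\mu_j(g_j^2-1)$, with independent standard normal $g_j$ and $\sum_j\mu_j^2\le\Gamma$. Take $a=1/(4\sqrt\Gamma)$. The inequality $-z-\half\log(1-2z)\le2z^2$ for $|z|\le\frac14$ gives $\E e^{a\chi_2(S,X)}\le e^{1/8}$. Since $\chi_2$ does not depend on $t$ and $\sum_tp_te^{F_t}\le1$, its contribution is at most $4e^{-7/8}\sqrt\Gamma\le1.67\sqrt\Gamma$.

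Finally, $\sum_tp_te^{\Psi_t}\le1$ and $\E|\Lambda\Pi S|^2=\tr(\Lambda\Pi\Lambda)\le\Gamma$. The last three terms of~\eqref{eq:R} thus contribute at most $2\sqrt\Gamma+3/\sqrt\Gamma$. Adding the contributions proves~\eqref{eq:avg}.

\smallskip
\emph{Step 4: the tail of $\Psi_T(S)$.} Recall that $T\indep S$. For every real $\lambda$, Lemma~\ref{lem:level} and~\eqref{eq:avg} give
\[
\Prob\bigl(\Psi_T(S)>\lambda,\ |\nabla\Psi_T(S)|^2\ge0.48\,\Gamma\bigr)\le\frac{4.1}{0.48}\cdot\frac{e^{-\lambda}}{\sqrt\Gamma}.
\]
If instead $|\nabla\Psi_t(s)|^2<0.48\,\Gamma$, then~\eqref{eq:first} and~\eqref{eq:eta} give $|q|\le\sqrt{0.48\,\Gamma}+1\le\sqrt{\Gamma/2}$. Hence $\eta(q)\ge\sqrt\Gamma/16\ge\half\log\Gamma$, as $\Gamma\ge10^4$. At such points~\eqref{eq:gibbs} yields $e^{\Psi_t(s)}\le\Gamma^{-1/2}\,\E[e^{F_t(X)}|S=s]$, and Markov's inequality gives
\[
\Prob\bigl(\Psi_T(S)>\lambda,\ |\nabla\Psi_T(S)|^2<0.48\,\Gamma\bigr)\le\frac{e^{-\lambda}}{\sqrt\Gamma}.
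\]
Altogether $\Prob(\Psi_T(S)>\lambda)\le10e^{-\lambda}/\sqrt\Gamma$. Integrating over $\lambda\ge\log(10/\sqrt\Gamma)$ gives $\E\Psi_T(S)\le\log(10/\sqrt\Gamma)+1$. By~\eqref{eq:reduce},
\[
I(T;X)\le J-\half\log\Gamma+3.86\le J-\half\log(1+\Gamma)+5 .
\]

\medskip
\noindent\textbf{Singular $\Sigma_{X|M}$.}
Replace $X$ by $X_\alpha=\sqrt{1-\alpha}\,X+\sqrt\alpha\,\tilde N$, where $\tilde N$ is an independent standard Gaussian vector. This makes the conditional covariance positive definite, multiplies $P$ and $Q$ by $1-\alpha$, and leaves the feasible kernels $P_{T|M}$ unchanged. Since $P$ vanishes on $\Ker(I-Q)$, the corresponding $J$ and $\Gamma$ converge to those of $X$ as $\alpha\to0$. Data processing gives $I(T;X_\alpha)\le I(T;X)$, and lower semicontinuity gives $\liminf_{\alpha\to0}I(T;X_\alpha)\ge I(T;X)$. So the unique information converges too, and all the bounds pass to the limit.
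\end{proof}

\begin{remark}\label{rem:li}
Using~\cite[Cor.~9]{li} in the inequality $I(T;X)\ge I(U;X)-H(U|T)$ gives the lower bound with $\E\Var[\imath_S(U;S)|U]$ in place of $\Gamma$. The further conditioning on $X$ in~\eqref{eq:var} is needed to meet the converse. For example, let $X=n^{-1/4}V+n^{1/4}S+N$, with $V,S,N$ standard Gaussian in $\R^n$. Then the former variance has order $n$, while $\Gamma\sim\sqrt n$.
\end{remark}

\begin{theorem}\label{thm:swap}
Let $M,X,Y$ be prewhitened and jointly Gaussian, and let $E_\perp$ be the orthogonal projection onto $\Ker(\Sigma_{YX})$. Form $\hat J$ and $\hat\Gamma$ as in Definition~\ref{def:JG} from
\[
\hat P=\Sigma_{MX}E_\perp\Sigma_{XM},\qquad \hat Q=\Sigma_{MX}(I-E_\perp)\Sigma_{XM}.
\]
Then $\widehat{\UI}(M:X\backslash Y)\le\hat J$ and
\[
\hat J-\half\log(1+\hat\Gamma)-1.1\ \le\ \widehat{\UI}(M:X\backslash Y)\ \le\ \hat J-\half\log(1+\hat\Gamma)+5 .
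\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the triple $(X,M,Y)$.
\end{proof}

\section{Properties}

We return to the prewhitened coordinates of Section~II. Each statement below also holds for $\widehat{\UI}$, with $M$ and $X$ exchanged.

\subsection{Gaussian Optimality}

The constants in Theorem~\ref{thm:main} could hide a small gain over~\eqref{eq:old}. We detect every such gain with a modulo shift, a device familiar from precoding against causally known interference~\cite{esz}.

\begin{proposition}\label{prop:opt}
Suppose $\UI^{(\calN)}<\infty$. Then $\UI=\UI^{(\calN)}$ if and only if $PQ=0$.
\end{proposition}
\begin{proof}
If $PQ=0$, then $\UI^{(\calN)}\le\UI\le J=\UI^{(\calN)}$ by Theorem~\ref{thm:main} and Remark~\ref{rem:JG}.

Let $PQ\ne0$. Write $X=\Sigma_{XV}V+W$, where $W=\Sigma_{XS}S+N_0$ and $N_0\indep M$. The covariance of $W$ is $I-P$, which is positive definite by~\eqref{eq:old}, and $\UI^{(\calN)}=h(X)-h(W)$. We have
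\[
\Sigma_{VX}(I-P)^{-1}\Sigma_{XS}=(I-\Sigma_{VX}\Sigma_{XV})^{-1}\Sigma_{VX}\Sigma_{XS}\ne0 .
\]
So some column $a$ of $\Sigma_{XV}$, say the first, has $b^\top:=a^\top(I-P)^{-1}\Sigma_{XS}\ne0$. Put $\theta=\mathbf 1\{b^\top S<0\}$ and, for real $d$,
\[
c(d)=h(W+d\theta a)-h(W).
\]
Then $c(0)=0$, and conditioning on $\theta$ gives $c(d)\le h(W|\theta)+\log2-h(W)\le\log2$. Bounding the entropy by the cross-entropy against the density of $W$ gives
\[
c(d)\le-\beta d+\kappa d^2,\qquad\beta=|b|/\sqrt{2\pi}>0,\quad\kappa=\tfrac14a^\top(I-P)^{-1}a .
\]

Choose $\ell>(\log2)/\beta$. Write $\calN(0,1)=\rho\,\mathrm{Unif}[0,\ell)+(1-\rho)\nu$, with $\rho\in(0,1)$ and $\nu$ a probability measure. Fix $d\in(0,\ell)$ and generate $(T_0,T_1)$ as follows, independently of $S$ and of the coordinates $V_2,V_3,\dots$ of $V$. With probability $\rho$, let $T_0$ be uniform on $[0,\ell)$ and $T_1=(T_0+d)\bmod\ell$. Otherwise let $T_0=T_1\sim\nu$.

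Both $T_0$ and $T_1$ are standard normal, so setting $V_1=T_\theta$ gives $M$ its prescribed law. Draw $(X,Y)$ from $M$ using fresh randomness. The variable $T=(T_0,T_1,V_2,V_3,\dots)$ is feasible and independent of $(S,N_0)$. Therefore
\[
\UI^{(\calN)}-I(T;X)=\E\,c(T_1-T_0)\le\rho d\Bigl[\Bigl(1-\frac d\ell\Bigr)(\kappa d-\beta)+\frac{\log2}{\ell}\Bigr],
\]
which is negative for small $d$.
\end{proof}

The loss of the Gaussian solution is unbounded. Let $V,S,N,N'$ be independent standard normal scalars, and take $M=(V,S)$, $Y=S+N'$ and $X=aV+a^2S+N$ before whitening. Then $\Gamma\le1$ by~\eqref{eq:meaning}, and as $a\to\infty$,
\[
\UI^{(\calN)}=\half\log\Bigl(1+\frac{a^2}{1+a^4}\Bigr)\to0,\qquad \UI\ge\half\log(1+a^2)-1.5\to\infty .
\]
For scalar $M$, on the other hand, one of $P,Q$ is zero and~\eqref{eq:old} is exact. The scalar counterexamples to symmetry in~\cite{gvg} thus apply to the unrestricted definitions.

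\subsection{Counterexamples to Independent Sums}

The independent sums property conjectured in~\cite{gvg} says that the unique information of two independent triples, taken together, is the sum of their unique informations. It would imply $\UI_n=n\UI_1$, where $\UI_n$ is the unique information of $n$ independent copies of one triple.

\begin{proposition}\label{prop:sums}
For a jointly Gaussian triple with $J<\infty$, we have $\UI_n/n\to J$. The equality $\UI_n=n\UI_1$ holds for all $n$ if and only if $PQ=0$.
\end{proposition}
\begin{proof}
For $n$ copies the matrices in~\eqref{eq:PQ} are block diagonal, so $J$ and $\Gamma$ become $nJ$ and $n\Gamma$. By Theorem~\ref{thm:main},
\[
\bigl|\UI_n-nJ+\half\log(1+n\Gamma)\bigr|\le5\qquad\text{for all }n,
\]
which gives the limit. If $\UI_n=n\UI_1$ for all $n$, then $\UI_1=J$. So $\log(1+n\Gamma)$ is bounded, which forces $\Gamma=0$ and $PQ=0$. Conversely, if $PQ=0$, then $\UI_n=nJ$ by Proposition~\ref{prop:opt} and Remark~\ref{rem:JG}.
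\end{proof}

Neither $\UI$ nor $\widehat{\UI}$, therefore, has the independent sums property.

\section{Discussion and conclusions}

The Gaussian solution discards $S$, the part of the data tied to the protected attribute, and treats its effect on $X$ as noise. It obtains $I(V;X)$. A nonlinear representation can use $S$ while remaining exactly independent of it. The best one obtains $I(V;X|S)$ less a penalty of $\half\log(1+\Gamma)$, up to an absolute constant.

We have not determined the exact value when $PQ\ne0$, and we have not optimized the constants. For triples with little information, Theorem~\ref{thm:main} adds little to $\UI^{(\calN)}\le\UI\le J$, although Proposition~\ref{prop:opt} still applies. The Poisson representation is also an infinite object. We do not know whether an efficiently computable $T$ comes within a constant of the optimum.

\begin{thebibliography}{99}
\bibitem{gvg} K.~Gurushankar, P.~Venkatesh, and P.~Grover, ``Extracting unique information through Markov relations,'' arXiv preprint, Oct.\ 2022.
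\bibitem{wb} P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.
\bibitem{broja} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, 2014.
\bibitem{chechik} G.~Chechik, A.~Globerson, N.~Tishby, and Y.~Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.
\bibitem{sheelo} O.~Sheelo, T.~Golan, and A.~Pakman, ``Gaussian BROJA partial information decomposition in closed form,'' arXiv:2610.13464, 2026.
\bibitem{kolchinsky} A.~Kolchinsky, ``Redundancy and synergy in multivariate Gaussians via the Blackwell order,'' arXiv:2610.07360, 2026.
\bibitem{rg} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, 2021; arXiv:1712.08500.
\bibitem{razeghi} B.~Razeghi, F.~P. Calmon, D.~G\"und\"uz, and S.~Voloshynovskiy, ``On perfect obfuscation: Local information geometry analysis,'' arXiv:2009.04157, 2020.
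\bibitem{leg} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.
\bibitem{zamani} A.~Zamani, B.~Rodr\'iguez-G\'alvez, and M.~Skoglund, ``On information theoretic fairness: Compressed representations with perfect demographic parity,'' arXiv:2408.13168, 2024.
\bibitem{shannon} C.~E. Shannon, ``Channels with side information at the transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, 1958.
\bibitem{costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{li} C.~T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{sw} S.~M. Sriramu and A.~B. Wagner, ``Optimal redundancy in exact channel synthesis,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{fsw} G.~Flamich, S.~M. Sriramu, and A.~B. Wagner, ``The redundancy of non-singular channel simulation,'' in \emph{Proc. IEEE ISIT}, 2025.
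\bibitem{el} R.~Eldan and J.~R. Lee, ``Regularization under diffusion and anti-concentration of the information content,'' arXiv:1410.3887, 2014.
\bibitem{lehec} J.~Lehec, ``Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup,'' arXiv:1505.04083, 2015.
\bibitem{lp} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{eg} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{esz} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.
\end{thebibliography}

\appendix

\subsection{Lemmas for the Gaussian Reduction}

\begin{lemma}\label{lem:feasible}
If $T-M-Y$ is a Markov chain, then $T\indep Y$ if and only if $T\indep S$.
\end{lemma}
\begin{proof}
Write $Y=\Sigma_{YM}M+N_Y$, where $N_Y$ is Gaussian and independent of $(M,T)$. For bounded $\psi$ with $\E\psi(T)=0$,
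\[
\E\bigl[\psi(T)e^{i\ip{\omega}{Y}}\bigr]=\E\bigl[\psi(T)e^{i\ip{\Sigma_{MY}\omega}{M}}\bigr]\;\E e^{i\ip{\omega}{N_Y}} .
\]
The last factor is never zero. As $\omega$ varies, $\ip{\Sigma_{MY}\omega}{M}$ ranges over exactly the linear functions of $S$. The claim follows from uniqueness of Fourier transforms.
\end{proof}

\begin{lemma}\label{lem:normal}
If $\Sigma_{X|M}\succ0$, invertible linear changes of $X$ and $S$ give the model $X=AV+BS+N$ with the properties~\eqref{eq:normal}.
\end{lemma}
\begin{proof}
Rescale $X$ and $S$ so that $\Sigma_{X|M}=I$ and $\Sigma_{S|X}=I$. Given $S$, the vector $X$ is $\calN(BS,K)$. Bayes' rule gives $I=\Sigma_{S|X}^{-1}=\Pi+B^\top K^{-1}B$ and $\E[S|X]=GX$. This proves the claims about $Z$, and shows that $I-\Pi=GB=GKG^\top=\Xi+\Lambda$. Finally, $\E[V|X,S]=A^\top K^{-1}(X-BS)$, so
\[
\E[V|X,S]-\E[V|X]=-A^\top G^\top Z .
\]
The left side is unaffected by the rescaling. Hence~\eqref{eq:meaning} gives $\Gamma=\tr(GAA^\top G^\top)=\tr\Lambda$.
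\end{proof}

\subsection{Lemmas for the Upper Bound}

Both lemmas use the fact that a semiconvex function $f$ that is bounded above has a gradient of at most linear growth. To see this, let $f+\frac c2|\cdot|^2$ be convex, with $c>0$. At a point $x$ of differentiability,
\[
f(x+\delta)\ge f(x)+\ip{\nabla f(x)}{\delta}-\tfrac c2|\delta|^2 .
\]
Used at one fixed $x$, this bounds $f$ below by a quadratic. Used with $\delta=\nabla f(x)/c$, it gives $|\nabla f(x)|^2\le2c(\sup f-f(x))$.

\begin{lemma}\label{lem:smooth}
Let $T$ be feasible and finite-valued, and assume~\eqref{eq:normal} and~\eqref{eq:regime}. The Moreau envelopes
\[
F_t(x)=\min_z\Bigl\{f_t(x+G^\top z)+\frac{\Gamma+1}{2}|z|^2\Bigr\}
\]
are smooth and bounded above, have gradients of at most linear growth, and satisfy~\eqref{eq:F}.
\end{lemma}
\begin{proof}
Since $N\indep(T,V,S)$, the density $p(x|t)$ is a convolution with the standard Gaussian. It is smooth and positive, with
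\[
\nabla\log p(x|t)=-\E[N|X=x,T=t],\qquad\nabla^2\log p(x|t)=-I+\Cov(N|X=x,T=t).
\]
As $-\log p(x)$ is convex, $\nabla^2f_t\succeq-I$. Also $f_t\le-\log p_t$, so $\nabla f_t$ has at most linear growth.

Because $GG^\top\preceq I$, the function being minimized is $\Gamma$-strongly convex in $z$. Its minimizer $z(x)$ is unique, is smooth by the implicit function theorem, and satisfies $|z(x)|\le|G\nabla f_t(x)|/\Gamma$. Moreover,
\[
\nabla F_t(x)=\nabla f_t\bigl(x+G^\top z(x)\bigr),\qquad G\nabla F_t(x)=-(\Gamma+1)z(x).
\]
Together with $F_t\le f_t$, this proves the regularity claims. Strong convexity, used at $z(x)$ and at $0$, gives
\begin{equation}\label{eq:moreau}
F_t(x)+\frac\Gamma2|z(x)|^2\le f_t(x)\le F_t(x)+\frac{|G\nabla f_t(x)|^2}{2\Gamma}.
\end{equation}
The left inequality is the second claim in~\eqref{eq:F}.

For the first claim, let $N_1=N-K^{-1}(X-BS)=N-\E[N|X,S]$. Its covariance is $I-K^{-1}\preceq K-I$, so $\E|GN_1|^2\le\Gamma$. Since $N-\E[N|X]=N_1-G^\top Z$,
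\[
G\nabla f_T(X)=G\bigl(\E[N|X]-\E[N|X,T]\bigr)=-\E[GN_1|X,T]+\Xi\,\E[Z|X,T].
\]
A law with mean $m$ has relative entropy at least $|m|^2/2$ with respect to $\calN(0,I)$. By~\eqref{eq:regime}, therefore,
\[
\E\bigl|\E[Z|X,T]\bigr|^2\le2I(Z;X,T)=2I(S;T|X)\le\log(1+\Gamma)\le10^{-3}\,\Gamma .
\]
Hence $\E|G\nabla f_T(X)|^2\le(1+10^{-3/2})^2\,\Gamma\le1.08\,\Gamma$. Taking expectations in the right inequality of~\eqref{eq:moreau} gives $I(T;X)=\E f_T(X)\le\E F_T(X)+0.54$.
\end{proof}

\begin{lemma}\label{lem:level}
Let $S\sim\calN(0,\Pi^{-1})$, and let $\Psi$ be semiconvex and bounded above. Define $\calR(s)=\Delta\Psi+|\nabla\Psi|^2-\ip{\Pi s}{\nabla\Psi}$ almost everywhere, using the Alexandrov Hessian. Then, for every real $\lambda$,
\[
e^\lambda\,\E\bigl[|\nabla\Psi(S)|^2\,\mathbf 1\{\Psi(S)>\lambda\}\bigr]\le\E\bigl[e^{\Psi(S)}\calR(S)_-\bigr].
\]
\end{lemma}
\begin{proof}
The distributional Laplacian of a semiconvex function is a Radon measure. Its absolutely continuous part has density $\Delta\Psi$, and its singular part is nonnegative~\cite[Secs.~6.3--6.4]{eg}. Thus
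\[
\int\varphi\,\Delta\Psi\le-\int\ip{\nabla\varphi}{\nabla\Psi}
\]
for every nonnegative Lipschitz $\varphi$ of compact support.

Let $p$ be the density of $S$, so that $\nabla p=-p\,\Pi s$. The function $\psi=(e^\Psi-e^\lambda)_+$ is bounded and locally Lipschitz, with $\nabla\psi=(\psi+e^\lambda\mathbf 1\{\Psi>\lambda\})\nabla\Psi$ almost everywhere. Take Lipschitz cutoffs $0\le\zeta_m\uparrow1$ of compact support with $|\nabla\zeta_m|\le1/m$. The choice $\varphi=\psi\zeta_mp$ gives
\[
e^\lambda\int_{\{\Psi>\lambda\}}|\nabla\Psi|^2\zeta_mp\ \le\ -\int\psi\,\calR\,\zeta_mp-\int\psi\,\ip{\nabla\zeta_m}{\nabla\Psi}\,p .
\]
The first term on the right is at most $\int e^\Psi\calR_-\,p$, because $0\le\psi\le e^\Psi$. The second is $O(1/m)$, because $\nabla\Psi$ has at most linear growth. Letting $m\to\infty$ proves the lemma.
\end{proof}

\end{document}
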